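# On Markov chains with uncertain data: a proof by scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanc and den Hertog showed that a finite Markov chain with convex, column-wise uncertainty has a convex set of stationary distributions. They also reduced optimization over this set to linear programming for box constraints and to second order cone optimization for ellipsoidal constraints. We give a short, self-contained proof. The reduction follows from one scaling identity for a single column. It holds for every nonempty column-wise region defined by shifted, positively homogeneous constraints, in discrete time, and in continuous time when the constraints include a bound on the rates. It requires neither irreducibility nor convexity. The same identity yields the programs for absorbing chains and for $n$-step distributions with independently chosen steps. Two examples show that the reduction can fail if the rate bound is omitted.

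**JEL code:** C61

**Keywords:** Markov chain; Column-wise uncertainty; Positive homogeneity; Linear programming; Second order cone optimization.

## 1 Introduction

When the transition probabilities of a Markov chain are known only approximately, one would like to find the range of each performance measure. For the stationary distribution this is a nonconvex problem, because the balance equations multiply an unknown matrix by an unknown vector. The main theorem of Blanc and den Hertog [1, Sect. 2] removes this obstacle for column-wise uncertainty, in which the transitions out of different states are constrained separately. It has two parts. A convex uncertainty region gives convex sets of feasible vectors and of feasible matrices. For positively homogeneous constraints, convex or not, a change of variables makes the balance equations linear. We prove these parts as Propositions 1 and 2. In continuous time the second part needs a hypothesis that is not stated in [1], and we use a bound on the rates.

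The ingredients have a long history. Multiplying an uncertain column by its variable is the device of Wolfe's generalized linear programming, see Dantzig [3, Ch. 22]. For Markov chains the products are probability flows, and it is familiar from the linear programs of Manne [6] that a state without mass has no flow. Weighted sums of column sets appear in Soyster [9]. Gorissen et al. [5] and Zhen and den Hertog [10] extended the reformulation to general convex uncertainty. In that setting, vanishing variables are handled through the absence of recession directions in a compact convex set; see e.g. [2, Eq. (2)]. Recently, Sangalli et al. [8] expressed the extreme stationary probabilities of irreducible families through return times.

Apart from [1], the closest work is that of Fercoq et al. [4, Props. 1 and 2], whose proof is the simplest earlier one we know. They consider closed convex regions of irreducible stochastic matrices, set up a bijection between matrices and flows, and carry a description by half-spaces across it. The argument in [1] also passes between matrices and flows. Its inverse map is undefined at states of probability zero, a case discussed without proof in [1, Remarks 1 and 2].

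We instead fix the vector and scale one column set, before imposing any balance equation. This saves three steps.

1. No bijection between chains and flows is needed, so irreducibility and uniqueness of the stationary distribution play no role.
2. No half-space representation or recession cone is needed. States of probability zero are settled by the signs of the entries, also for nonconvex regions.
3. Sojourn times, absorption probabilities and $n$-step distributions need no substitutions of their own.

The earlier proofs are already short, and our contribution is the removal of these steps. The change of variables is not new, and the averaging in Proposition 1 is that of [1], written for sets.

Section 2 contains the proof and examines the rate bound. Section 3 derives the particular programs of [1], and Section 4 concludes.

Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the $j$th unit vector, and $\mathbf a_j,\mathbf y_j$ for the $j$th columns of $A,Y$. For sets, $tC=\{t\mathbf u\mid \mathbf u\in C\}$ and $C+D=\{\mathbf u+\mathbf v\mid \mathbf u\in C,\ \mathbf v\in D\}$. We will twice use the fact that

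$$\mathbf y\le\mathbf 0\ \text{ and }\ \mathbf 1^T\mathbf y=0\quad\Longrightarrow\quad\mathbf y=\mathbf 0. \tag{1}$$

## 2 Markov chains with homogeneous constraints

This section proves the main theorem. The proof consists of Propositions 1 and 2; Section 2.3 concerns its limits.

### 2.1 Formulation and convexity

Let $\mathcal S=\{1,\dots,N\}$ be the state space. Put $A=I-P^T$ for a transition matrix $P$, and $A=-G^T$ for a generator $G$. The uncertainty region $\mathcal U$ consists of the matrices whose $j$th column lies in

$$\mathcal U_j=\{\mathbf a\mid \mathbf 1^T\mathbf a=0,\ \ \mathbf a\le\Lambda\mathbf e_j,\ \ g_{jk}(\mathbf a-\mathbf a^0_{jk})\le b_{jk},\ k=1,\dots,M_j\} \tag{2}$$

for every $j\in\mathcal S$. The centres $\mathbf a^0_{jk}\in\mathbb R^N$ and the numbers $b_{jk}\in\mathbb R$ are arbitrary. The functions $g_{jk}:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ are positively homogeneous: $g_{jk}(\mathbf 0)=0$ and $g_{jk}(t\mathbf u)=t\,g_{jk}(\mathbf u)$ for $t>0$.

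In discrete time $\Lambda=1$, and the first two constraints say exactly that $P$ is stochastic. In continuous time they say that $G$ is a generator with exit rates at most $\Lambda$. Every bounded region admits a finite $\Lambda$. We write $\Lambda=\infty$ when the inequality on the $j$th coordinate is left out.

The problem is

$$\inf_{\mathbf x,A}\{\mathbf c^T\mathbf x\mid A\in\mathcal U,\ A\mathbf x=\mathbf 0,\ \mathbf 1^T\mathbf x=1,\ \mathbf x\ge\mathbf 0\}. \tag{3}$$

We call a vector or a matrix feasible if it belongs to a feasible pair. Since the columns are chosen independently, a probability vector $\mathbf x$ is feasible if and only if

$$\mathbf 0\in x_1\mathcal U_1+\dots+x_N\mathcal U_N. \tag{4}$$

**Proposition 1** *Let $\mathcal U$ be convex, with $\Lambda$ finite or infinite. Then the feasible vectors of (3) form a convex set, and so do the feasible matrices.*

**Proof** For $s,t\ge0$ we have $s\,\mathcal U_j+t\,\mathcal U_j\subseteq(s+t)\,\mathcal U_j$, because $s\mathbf a+t\mathbf a'$ is $s+t$ times a convex combination of $\mathbf a$ and $\mathbf a'$ (cf. [7, Thm. 3.2]). Hence (4) is preserved when two nonnegative vectors are added. It is also preserved under multiplication by a nonnegative scalar, which proves the first claim.

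The second claim holds because every $A\in\mathcal U$ is feasible. We recall the classical argument. As $\mathbf 1^TA=\mathbf 0^T$, there is a $\mathbf z\ne\mathbf 0$ with $A\mathbf z=\mathbf 0$. The triangle inequality gives $a_{ii}|z_i|\le-\sum_{j\ne i}a_{ij}|z_j|$ for all $i$, that is, $A|\mathbf z|\le\mathbf 0$. By (1), $A|\mathbf z|=\mathbf 0$, and we normalize $|\mathbf z|$. $\square$

### 2.2 Scaling of the constraints

For $t\ge0$, multiply the constants in (2) by $t$:

$$\mathcal U_j(t)=\{\mathbf y\mid \mathbf 1^T\mathbf y=0,\ \ \mathbf y\le t\Lambda\mathbf e_j,\ \ g_{jk}(\mathbf y-t\mathbf a^0_{jk})\le t\,b_{jk},\ k=1,\dots,M_j\}. \tag{5}$$

The transformed problem is

$$\inf_{\mathbf x,Y}\{\mathbf c^T\mathbf x\mid \mathbf y_j\in\mathcal U_j(x_j),\ j\in\mathcal S,\ \ Y\mathbf 1=\mathbf 0,\ \mathbf 1^T\mathbf x=1,\ \mathbf x\ge\mathbf 0\}. \tag{6}$$

In (6) each $g_{jk}$ is applied to a linear function of the variables, and everything else is linear. So (6) is a convex program if the $g_{jk}$ are convex, and a linear program if they are linear.

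**Proposition 2** *Let $\mathcal U$ be nonempty and let $\Lambda$ be finite, as it always is in discrete time. Then, for every $\mathbf x\ge\mathbf 0$,*

$$\{A\operatorname{diag}(\mathbf x)\mid A\in\mathcal U\}=\{Y\mid\mathbf y_j\in\mathcal U_j(x_j),\ j\in\mathcal S\}. \tag{7}$$

*In particular, (3) and (6) have the same feasible vectors $\mathbf x$, and hence the same value and the same optimal vectors.*

**Proof** Read column by column, (7) follows from the identity

$$t\,\mathcal U_j=\mathcal U_j(t),\qquad t\ge0. \tag{8}$$

For $t>0$, putting $\mathbf y=t\mathbf a$ in (5) gives the constraints of (2) with both sides multiplied by $t$. For $t=0$, the vector $\mathbf 0$ satisfies (5), and by (1) no other vector does. Both sides of (8) are then $\{\mathbf 0\}$, since $\mathcal U_j$ is nonempty. Finally, $Y=A\operatorname{diag}(\mathbf x)$ implies $Y\mathbf 1=A\mathbf x$, which gives the last assertion. $\square$

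**Remark 1** The setting of [1] is the case $\mathbf a^0_{jk}=\mathbf a^0_j$, $b_{jk}=1$ and $g_{jk}(\mathbf u)=f_{jk}(\mathbf u+\mathbf a^0_j)$. In the coordinates $\boldsymbol\xi_j=\mathbf y_j-x_j\mathbf a^0_j$, problem (6) is [1, (13)], with the logical constraints in the form [1, (52)]. A real-valued $g_{jk}$ that is homogeneous of degree $0$ can be admitted too. Use $t\,g_{jk}(\mathbf y-t\mathbf a^0_{jk})\le t\,b_{jk}$ in (5); the proof is unchanged. $\square$

**Remark 2** To obtain a chain from a solution of (6), take $\mathbf a_j=\mathbf y_j/x_j$ if $x_j>0$, and any $\mathbf a_j\in\mathcal U_j$ otherwise. $\square$

### 2.3 Continuous-time chains without a rate bound

Now let $\Lambda=\infty$, so that the inequality on the $j$th coordinate is absent from (5) for every $t\ge0$. The proof above still gives (8) for $t>0$, and $\mathbf 0\in\mathcal U_j(0)$. Thus (6) is a relaxation of (3) with the same strictly positive feasible vectors. For convex constraints more is true, by the usual recession and limit arguments.

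**Proposition 3** *Let $\Lambda=\infty$, let $\mathcal U$ be nonempty, and let all $g_{jk}$ be convex.*

*(i) If $\mathcal U$ is bounded, the conclusions of Proposition 2 hold.*

*(ii) If some $A\in\mathcal U$ has a strictly positive stationary distribution, (3) and (6) have the same infimum.*

**Proof** (i) Convex homogeneous functions are subadditive, so $\mathcal U_j+\mathcal U_j(0)\subseteq\mathcal U_j$. If $\mathbf a\in\mathcal U_j$ and $\mathbf y\in\mathcal U_j(0)$, then $\mathbf a+m\mathbf y\in\mathcal U_j$ for $m=1,2,\dots$. Boundedness forces $\mathbf y=\mathbf 0$, so (8) also holds for $t=0$.

(ii) The feasible set of (6) is convex and contains a point with $\mathbf x>\mathbf 0$. Each of its points is therefore a limit of feasible points with $\mathbf x>\mathbf 0$, and these vectors are feasible for (3). $\square$

Without some such hypothesis the two problems can have different values.

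**Example 1** Take $N=3$, with rate $1$ from state 1 to 2, rate $1$ from 2 to 3, an arbitrary rate $\theta\ge0$ from 2 to 1, and all other rates zero. These constraints are linear. Every chain is absorbed in state 3, so $\mathbf e_3$ is the only feasible vector of (3). Yet (6) admits $\mathbf x=\mathbf e_1$, with $\mathbf y_1=-\mathbf y_2=(1,-1,0)^T$ and $\mathbf y_3=\mathbf 0$. $\square$

**Example 2** Take $N=2$ and fix $\mathbf a_1=(1,-1)^T$. On $\mathbf a_2=(-\theta,\theta)^T$ impose $\theta\ge1$ and $g(\mathbf a_2+\mathbf e_1)\le1$, where $g(\mathbf u)=\sqrt{|u_2(u_1+u_2)|}$. The last constraint reads $\sqrt\theta\le1$. So $\mathcal U$ is a single irreducible chain, with stationary distribution $(\frac12,\frac12)^T$. Yet (6) admits $\mathbf x=\mathbf e_1$, with $\mathbf y_1=-\mathbf y_2=(1,-1)^T$. Including the redundant bound $\Lambda=1$ in (2) removes this solution. $\square$

Both examples fit the format of [1], with right-hand sides $1$ and the common centre $\mathbf a^0=-\mathbf e_1$, which [1, Remark 3] permits. Indeed, given a linear constraint $\mathbf h^T\mathbf a\le\beta$, put $\tilde{\mathbf h}=\mathbf h+(1-\beta-h_1)\mathbf 1$. When $\mathbf 1^T\mathbf y=0$, the inequality $\mathbf h^T\mathbf y\le t\beta$ is equivalent to $\tilde{\mathbf h}^T(\mathbf y-t\mathbf a^0)\le t$.

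## 3 Markov chains with box or ellipsoidal constraints

Identity (7) does not involve the balance equations. It therefore applies to any problem in which $A$ enters only through $A\mathbf x$ with $\mathbf x\ge\mathbf 0$. This section reads off the remaining programs of [1]. All regions are assumed to be nonempty and of the form (2), with $\Lambda$ finite.

### 3.1 Stationary Markov chains

Under (5), box constraints $A_-\le A\le A_+$ become

$$A_-\operatorname{diag}(\mathbf x)\le Y\le A_+\operatorname{diag}(\mathbf x). \tag{9}$$

When the bounds imply the logical inequalities, as is assumed in [1], problem (6) is the linear program [1, (22)].

An ellipsoidal constraint $\|F^{1/2}(\mathbf a_j-\mathbf a_j^0)\|_2\le1$, with $F$ positive semidefinite, becomes

$$\|F^{1/2}(\mathbf y_j-x_j\mathbf a^0_j)\|_2\le x_j. \tag{10}$$

Then (6) is the second order cone program of [1, Sect. 4].

### 3.2 Absorbing Markov chains

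Consider discrete-time chains with

$$P=\begin{pmatrix}Q&R\\O&I\end{pmatrix},\qquad A=\begin{pmatrix}I-Q^T&O\\-R^T&O\end{pmatrix},$$

where the states of the first block are transient for every $A\in\mathcal U$. Let $\mathbf q_0$ be an initial distribution on these states. The mean sojourn times are $\mathbf v=(I-Q^T)^{-1}\mathbf q_0\ge\mathbf 0$, and the absorption probabilities are $\mathbf w=R^T\mathbf v$. Together these two equations say that $A\binom{\mathbf v}{\mathbf 0}=\binom{\mathbf q_0}{-\mathbf w}$. By (7), a pair $(\mathbf v,\mathbf w)$ is attainable if and only if there is a matrix $Y$ with

$$\mathbf x=\binom{\mathbf v}{\mathbf 0}\ge\mathbf 0,\qquad Y\mathbf 1=\binom{\mathbf q_0}{-\mathbf w},\qquad\mathbf y_j\in\mathcal U_j(x_j),\ j\in\mathcal S. \tag{11}$$

For box constraints, call the two left blocks of $Y$ respectively $\Xi$ and $-\Theta$. This gives [1, (42)], with $\mathbf v\ge\mathbf 0$ made explicit. If only $\mathbf v$ is of interest, $\Theta$ matters only through its column sums. Each of these ranges from the sum of the lower bounds to the sum of the upper bounds, which gives [1, (38)].

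### 3.3 Markov chains after $n$ steps

Let the matrices $A_r=I-P_r^T$, $r=1,\dots,n$, be chosen independently from regions $\mathcal U^{(r)}$. Let $\boldsymbol\pi^{(0)}$ lie in a polytope $\Pi_0$ of probability vectors. The successive distributions satisfy $A_r\boldsymbol\pi^{(r-1)}=\boldsymbol\pi^{(r-1)}-\boldsymbol\pi^{(r)}$. Apply (7) with $\mathbf x=\boldsymbol\pi^{(r-1)}$ for each $r$. A sequence of nonnegative vectors with $\boldsymbol\pi^{(0)}\in\Pi_0$ is then attainable if and only if there are matrices $Y_r$ with

$$Y_r\mathbf 1=\boldsymbol\pi^{(r-1)}-\boldsymbol\pi^{(r)},\qquad Y_r\mathbf e_j\in\mathcal U^{(r)}_j\big(\pi_j^{(r-1)}\big),\qquad j\in\mathcal S,\ r=1,\dots,n. \tag{12}$$

For box constraints this is [1, (49)], in the coordinates $\Xi_r=\operatorname{diag}(\boldsymbol\pi^{(r-1)})-Y_r$.

By (9) and (10), optimizing a linear function over (11) or (12) is a linear program for boxes and a second order cone program for ellipsoids.

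## 4 Final remarks

Each assumption has one task in the proof. Independence of the columns reduces the problem to a single column. Homogeneity gives (8) at states of positive mass, and the logical constraints give it at states of zero mass. Convexity of the region is used for Proposition 1, but not for Proposition 2.

Independence cannot simply be dropped: the queue with balking in [1, Example 8] has a nonconvex set of stationary distributions once two columns are coupled. Likewise, Section 3.3 does not cover the case in which one unknown matrix must be used at every step. That case is also excluded in [1, Remark 9].
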